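# Lexicographic Policy Optimisation Without Spurious Optima

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a parametrised policy class has no spurious optimum for any single reward. We ask whether it also has none when $m$ rewards are optimised in order of priority, and what it costs to ensure this. We show that priorities with zero tolerance are free. For classes with nonsingular Fisher information, each positive tolerance uses up exactly one escape direction at the saddle points of the single-reward problem. Our main result determines the resulting cost: to span $N$ dimensions of occupancy space without spurious optima for $m$ objectives, order $\min\{N,m\sqrt N\}$ parameters are necessary and sufficient. As $N\to\infty$, we also find the exact leading constant for every $m\notin\{8,12,16,\dots\}$. Necessity follows from a structure theorem for spaces of symmetric matrices, and sufficiency from quadratic parametrisations over the quaternions.

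## 1 Introduction

A lexicographic reinforcement learning (RL) problem ranks its rewards. The agent must be nearly optimal for the first, then nearly optimal for the second among the policies that remain, and so on. Skalse et al. [2022] give policy gradient algorithms for such problems and argue that they inherit the guarantees of the underlying single-reward method. The error in their guarantee depends on how well the policy class approximates *all* policies, so it says little about small classes.

This suggests a question about the class itself. If local search within the class is reliable for every single reward, is it reliable for several ranked rewards? If not, how many more parameters does each priority require?

The first answer is no, even for a circle of policies (Section 4). We characterise the classes for which the answer is yes, and we answer the second question up to an absolute constant. With $n$ non-redundant parameters and no spurious optima for $m$ objectives, the largest number of dimensions that the occupancy measures can span is of order

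$$n+\frac{n^2}{m^2}.$$

Thus curvature allows a quadratic saving in parameters for one reward, and this saving has disappeared when $m$ reaches $\sqrt n$.

### 1.1 Related Work

Lexicographic RL goes back to Gábor et al. [1998], and policy gradient methods for it appear in [Skalse et al., 2022; Tercan and Prabhu, 2024]. Global optimality within a policy class is usually derived from closure under policy improvement [Bhandari and Russo, 2024] or from convexity in occupancy space [Zhang et al., 2020]. Zeng et al. [2023] prove that superlevel sets are connected for tabular and over-parametrised policies. Paternain et al. [2019] bound the duality gap of constrained RL by the approximation error of the class. These works give sufficient conditions, whereas we give a characterisation and a lower bound on the number of parameters.

Our single-reward condition is a version of the *two-piece property* from the theory of tight immersions [Cecil and Ryan, 1985]. Kuiper [1970] bounds the span of a tight $n$-manifold by $n(n+3)/2$, and obtains stronger bounds for highly connected manifolds such as projective planes. We borrow two ideas from this theory: passing to sets of maximisers, and bounding the span by a space of Hessians with forbidden indices. The projective spaces in Theorem 5(2) are classical examples [Tai, 1968]. We know of no earlier bound of order $n+n^2/m^2$. Friedland and Loewy [1976] ask when a space of symmetric matrices contains *some* matrix with a multiple extreme eigenvalue. We need to understand spaces in which this happens throughout.

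Our duality result is related to the S-lemma [Pólik and Terlaky, 2007]. Its one-constraint case is close to the connectedness criterion of Chandrasekaran et al. [2025]. The class in Theorem 5(1) is a quaternionic relative of the factorisation of Burer and Monteiro [2003] and of quadratic matrix programming [Beck, 2007]. Waldspurger and Waters [2020] prove rank lower bounds for that particular factorisation, while our bound covers every regular parametrisation.

## 2 Background

**Reinforcement Learning.** Fix a Markov decision process (MDP) with finite state and action sets $S,A$, an initial distribution, and a discount factor $\gamma\in(0,1)$ shared by all rewards. We assume that every state is reachable. The *occupancy measure* of a policy $\pi$ is

$$\mu_\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr\nolimits_\pi(s_t=s,\ a_t=a).$$

As the reward varies, the expected discounted return ranges over all linear functions of $\mu_\pi$. The occupancy measures form a polytope $\Omega$ of dimension $|S|(|A|-1)$. Each point $\mu$ of its relative interior is strictly positive, and is the occupancy measure of $\pi(a\mid s)=\mu(s,a)/\sum_{a'}\mu(s,a')$ [Puterman, 1994].

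**Policy Classes.** A *policy class* is a continuous map $\theta\mapsto\pi_\theta$ on a compact metric space $\Theta$. We write $\mu(\theta)$ for $\mu_{\pi_\theta}$. Let $\mathcal J$ be the vector space of all *returns*, viewed as functions on $\Theta$. It contains the constants. The *span* of the class is $N=\dim\mathcal J-1$, which is the dimension of the affine hull of $\mu(\Theta)$.

A class is *regular with $n$ parameters* if:

1. $\Theta$ is a smooth $n$-manifold, possibly with boundary and corners, such as a ball, box or sphere;
2. $\mu$ is twice continuously differentiable, with injective differential everywhere.

For strictly positive policies, injectivity is the common assumption that the Fisher information is nonsingular. It means that every covector at every point is the differential of some return.

**Lexicographic Optima.** Given returns $J_1,\dots,J_m$ and tolerances $\epsilon_1,\dots,\epsilon_{m-1}\ge0$, put $\Theta_0=\Theta$ and

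$$\Theta_i=\Big\{\theta\in\Theta_{i-1}: J_i(\theta)\ge\max_{\Theta_{i-1}}J_i-\epsilon_i\Big\}.$$

Following Skalse et al. [2022], a local (or global) *lexicographic optimum* is a local (or global) maximiser of $J_m$ on $\Theta_{m-1}$.

## 3 Benign Policy Classes

We regard a local optimum as spurious if it is suboptimal and cannot be escaped without first going downhill. We set $\max\emptyset=-\infty$.

**Definition 1 (Benign Class).** Let $F\subseteq\Theta$ be compact and $f$ continuous. An open set $O\subseteq\Theta$ is a *trap* for $f$ on $F$ if

$$\max_{F\cap\partial O}f<\max_{F\cap\overline O}f<\max_F f.$$

A class is *$m$-benign* if, for all returns $J_1,\dots,J_m$ and all positive tolerances, $J_m$ has no trap on $\Theta_{m-1}$.

Every trap contains a local optimum that is not global, and every strict local optimum that is not global lies in a trap. All proofs are given in the appendices.

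### 3.1 From One Reward to Many

Our first two results need no smoothness. The first shows that only positive tolerances matter.

**Theorem 1.** *In an $m$-benign class, a lexicographic problem with any number of rewards has no trap, provided that at most $m-1$ of its tolerances are positive.*

In particular, a $1$-benign class has no traps for any exact lexicographic problem. The second result concerns the Lagrangian relaxation on which the algorithms of Skalse et al. [2022] are built. It is exact for one objective more than the class is benign for, however poorly the class approximates other policies.

**Theorem 2.** *Let the class be $m$-benign, and let $f_0,\dots,f_m\in\mathcal J$ be such that $F=\{f_1,\dots,f_m\ge0\}$ is nonempty. Then*

$$\max_F f_0=\inf_{\lambda\ge0}\ \max_\Theta\Big(f_0+\sum_{i=1}^m\lambda_if_i\Big).$$

Section 4 shows that this can fail with $m+1$ constraints.

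Now consider a regular class. Around $p\in\Theta$, take coordinates $(x,y)\in\mathbb R^k\times[0,\infty)^{n-k}$ centred at $p$. We call $p$ *stationary* for $f$ if $\nabla_xf(p)=0$ and every entry of $\nabla_yf(p)$ is strictly negative. The second condition is vacuous at interior points. The number of *escape directions* at a stationary point is the number of nonnegative eigenvalues of $\nabla_x^2f(p)$. These notions do not depend on the coordinates.

**Theorem 3.** *A regular class is $m$-benign if and only if every suboptimal stationary point of every single return has at least $m$ escape directions.*

### 3.2 The Number of Parameters

Define

$$c_m=\max_{\kappa\in\{1,2,4\}}\frac1{2\kappa\lceil m/\kappa\rceil^2}.$$

Thus $c_1=1/2$, $c_2=1/4$, and $c_m=1/(8\lceil m/4\rceil^2)$ for $m\ge3$. In all cases $c_m\le2/m^2$. Our main result is the following.

**Theorem 4.** *In any MDP, a regular $m$-benign class with $n$ parameters has span*

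$$N\le c_mn^2+\tfrac52n.$$

The next theorem gives matching classes.

**Theorem 5.** *Given $n,m\ge1$, choose $\kappa$ and $d$ in either of the following ways:*

1. *$\kappa=4$ and $d=\lfloor n/(4r)\rfloor$, where $r=\lceil(m+1)/4\rceil$;*
2. *$\kappa=m$ and $d=\lfloor n/m\rfloor$, provided that $m\in\{1,2,4\}$.*

*Let $N=n+d+\kappa d(d-1)/2$. Every MDP with $|S|(|A|-1)\ge N$ has a regular class with $n$ parameters and span $N$ in which, for any $m$ rewards and any positive tolerances, every local lexicographic optimum is global. In particular, the class is $m$-benign. In case 1, $\Theta$ is a convex subset of $\mathbb R^n$.*

Let $N^*(n,m)$ be the largest span of a regular $m$-benign class with $n$ parameters, over all finite MDPs.

**Corollary 1.** *With absolute implied constants:*

1. *$N^*(n,m)\asymp n+n^2/m^2$. Hence the least number of parameters that gives span at least $N$ is of order $\min\{N,m\sqrt N\}$.*
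2. *If $m\notin\{8,12,16,\dots\}$, then $N^*(n,m)=c_mn^2+O(n)$.*
3. *For the remaining $m$, we have $c_{m+1}n^2-O(n)\le N^*(n,m)\le c_mn^2+O(n)$.*

The corollary is unchanged if we require that *every* local lexicographic optimum be global, because Theorem 4 assumes less than this and Theorem 5 provides it. The first few constants are as follows.

| Objectives $m$ | 1 | 2 | 3, 4 | 5, 6, 7 | 9, 10, 11 |
|---|---|---|---|---|---|
| $\lim_n N^*(n,m)/n^2$ | $1/2$ | $1/4$ | $1/8$ | $1/32$ | $1/72$ |

The values at $m=1,2,4$ suggest the law $1/(2m)$, but this pattern ends with the quaternions. For a given large span, the fourth objective costs nothing to leading order, while the fifth doubles the number of parameters.

## 4 Examples

### 4.1 Circles and Spheres

Take one state, three actions, and $\pi_\theta(a)=\big(2+\cos(\theta-2\pi a/3)\big)/6$, with $\theta$ on the circle. The returns are the linear combinations of $1$, $\cos\theta$ and $\sin\theta$, so every local maximum of a single return is global.

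Now let $J_1=\cos\theta$ have tolerance $1-\cos\alpha$, where $0<\alpha<\pi/2$, so that $\Theta_1=[-\alpha,\alpha]$. Let $J_2=-\cos\theta+\delta\sin\theta$, where $0<\delta<\tan\alpha$. Then $J_2'(-\alpha)<0$ and $J_2(-\alpha)<J_2(\alpha)$. Hence $-\alpha$ is a spurious optimum, and the tolerance can be arbitrarily small.

More generally, let $\mu$ be an affine embedding of the unit sphere in $\mathbb R^{m+1}$. The only suboptimal stationary point of a nonconstant return is its minimiser, which has $m$ escape directions. By Theorem 3, the class is $m$-benign but not $(m+1)$-benign.

This class also shows that Theorem 2 is sharp. Ranking the coordinates $x_1,\dots,x_{m+1}$, each with tolerance $1$, gives the constraints $x_i\ge0$. Subject to these, the maximum of $-\sum_ix_i$ is $-1$. Every Lagrangian is a linear form in $x$, so the dual value is at least $0$.

### 4.2 The Need for Regularity

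Take one state and more than $m$ actions, and let $\Theta$ consist of the distributions supported on at most $m+1$ actions. This set has dimension $m$ and span $|A|-1$. It is nevertheless $m$-benign, as in the classical examples of tight polyhedra [Cecil and Ryan, 1985].

To see this, write $\Theta_{m-1}=\Theta\cap Q$, where the polytope $Q$ is cut from the simplex by $m-1$ inequalities. Given a trap, choose a maximiser of $J_m$ in it with greatest Euclidean norm. A segment of $Q$ with this point in its interior would lie in $\Theta$, contradicting the choice. So the point is a suboptimal vertex of $Q$, and it has an improving edge. Points on an edge of $Q$ have support at most $m+1$, so this edge lies in $\Theta$, a contradiction. Hence some regularity assumption is necessary in Theorem 4.

## 5 Discussion and Conclusions

We have determined when a regular policy class remains free of spurious optima as priorities are added, and how many parameters this requires. For a given span, the number of parameters grows linearly with the number of positive tolerances, until it is comparable with the span itself.

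Our results concern optimisation landscapes, and do not give convergence rates for a particular stochastic algorithm. The classes in Theorem 5 depend on the transition function, and a large span does not imply that a class approximates every policy. We leave open the leading constant for $m=8,12,\dots$, where our bounds differ by the factor $(1+4/m)^2$. Rewards with different discount factors are another natural direction.

## A Tolerance and Duality Proofs

We first record that traps are stable.

**Lemma 1.** *Let $E\subseteq\Theta$ be compact, let $\phi:E\to[0,\infty)$ be continuous, and let $O$ be a trap for $f$ on $F=\{\phi=0\}$. Then $O$ is also a trap:*

1. *for $f-K\phi$ on $E$, for all large $K$;*
2. *for $f$ on $\{\phi\le\eta\}$, for all small $\eta>0$.*

*Proof.* Let $D\subseteq E$ be compact. By compactness, $\max_D(f-K\phi)$ and $\max_{D\cap\{\phi\le\eta\}}f$ both tend to $\max_{D\cap F}f\in[-\infty,\infty)$ as $K\to\infty$ and $\eta\to0$. Apply this to $E\cap\partial O$, $E\cap\overline O$ and $E$. ∎

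Say that a compact set $E\subseteq\Theta$ has *property $\mathsf P_m$* if, for all $f_1,\dots,f_m\in\mathcal J$, the return $f_m$ has no trap on $E\cap\{f_1,\dots,f_{m-1}\ge0\}$. Taking some constraints to be zero shows that $\mathsf P_m$ implies $\mathsf P_j$ for $1\le j\le m$.

**Lemma 2.** *Let $g\in\mathcal J$.*

1. *The class is $m$-benign if and only if $\Theta$ has $\mathsf P_m$.*
2. *If $E$ has $\mathsf P_m$ and $m\ge2$, then $E\cap\{g\ge0\}$ has $\mathsf P_{m-1}$.*
3. *If $E$ has $\mathsf P_m$, then so does $\operatorname{argmax}_Eg$.*

*Proof.* For part 1, every set $\Theta_{m-1}$ has the form $\{f_1,\dots,f_{m-1}\ge0\}$, which gives one direction. Conversely, suppose that $f_m$ has a trap on such a set, which is then nonempty. By Lemma 1 it has a trap on $\{f_1,\dots,f_{m-1}\ge-\eta\}$ for some $\eta>0$. This set is $\Theta_{m-1}$ for $J_i=f_i$ and the successively defined tolerances $\epsilon_i=\eta+\max_{\Theta_{i-1}}f_i\ge\eta$.

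Part 2 is immediate. For part 3, put $\phi=\max_Eg-g$. By Lemma 1, a trap for $f_m$ on $(\operatorname{argmax}_Eg)\cap\{f_1,\dots,f_{m-1}\ge0\}$ is a trap for the return $f_m-K\phi$ on $E\cap\{f_1,\dots,f_{m-1}\ge0\}$ when $K$ is large. ∎

*Proof of Theorem 1.* By Lemma 2 and induction on $i$, the set $\Theta_i$ has $\mathsf P_{m-j}$, where $j$ counts the positive tolerances among $\epsilon_1,\dots,\epsilon_i$. So the final feasible set has $\mathsf P_1$. ∎

For the rest of this section we also regard returns as affine functions on $\operatorname{conv}\mu(\Theta)$.

**Lemma 3.** *If $E$ has $\mathsf P_1$ and $f\in\mathcal J$, then*

$$\operatorname{conv}\mu(E\cap\{f\ge0\})=\operatorname{conv}\mu(E)\cap\{f\ge0\}.$$

*Proof.* The left side is compact, convex, and contained in the right side. Suppose that $\nu$ belongs only to the right side. By separation, some $g\in\mathcal J$ has $g(\nu)\ge0$ and $g<0$ on $E\cap\{f\ge0\}$. Let $Y=(f,g)(E)\subseteq\mathbb R^2$. Then $\operatorname{conv}Y$ meets the closed nonnegative quadrant, but $Y$ does not.

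Moving in the direction $(1,1)$, we find a boundary point $z$ of $\operatorname{conv}Y$ in that quadrant. Take a supporting line at $z$, and let $E'$ be the part of $E$ that maps to it. By Lemma 2(3), $E'$ has $\mathsf P_1$.

Let $h\in\mathcal J$ give an affine coordinate along this line, with value $0$ at $z$. Since $z\in\operatorname{conv}Y\setminus Y$, the return $h$ takes both signs on $E'$ and never vanishes there. So $\{h<0\}$ is a trap for $h$ on $E'$, a contradiction. ∎

*Proof of Theorem 2.* Impose the $m$ constraints one at a time. By Lemma 2, the sets being cut have $\mathsf P_m,\dots,\mathsf P_1$ in turn. With $C=\operatorname{conv}\mu(\Theta)$, Lemma 3 gives $\operatorname{conv}\mu(F)=C\cap\{f_1,\dots,f_m\ge0\}$. Hence

$$\max_Ff_0=\max_C\ \inf_{\lambda\ge0}\Big(f_0+\sum_i\lambda_if_i\Big).$$

The set $C$ is compact and convex, and the expression is affine in each argument, so the minimax theorem lets us exchange the two operations. Finally, a return has the same maximum on $C$ as on $\Theta$. ∎

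## B Escape Direction Proof

From now on the class is regular. We write $\psi(t)=\max\{-t,0\}^3$, which is convex and twice continuously differentiable. The next lemma is the usual farthest-point argument.

**Lemma 4.** *Let $G$ be twice continuously differentiable, let $\eta>0$, and let $p$ be a local maximiser of $G+\eta\|\mu\|^2$. There is $g\in\mathcal J$ with $|g|\le3\eta$ such that $p$ is stationary for $G+g$ and $\nabla_x^2(G+g)(p)$ is negative definite.*

*Proof.* Let $g_0=2\eta\langle\mu(p),\mu\rangle$, so that $|g_0|\le2\eta$. Up to an additive constant,

$$G+g_0=\big(G+\eta\|\mu\|^2\big)-\eta\|\mu-\mu(p)\|^2.$$

The bracket has a local maximum at $p$. The function $\|\mu-\mu(p)\|^2$ has zero differential there and, by regularity, a positive definite Hessian. So at $p$, the function $G+g_0$ has $\nabla_x=0$, $\nabla_y\le0$ and $\nabla_x^2\prec0$. Add to $g_0$ a small positive multiple of a return whose differential at $p$ is $-\sum_ldy_l$. ∎

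*Proof of Theorem 3.* **Few escape directions give a trap.** Let $p$ be stationary for $L\in\mathcal J$ with $j<m$ escape directions, and let $L(q)>L(p)$. Split the coordinates linearly as $x=(x',x'')$, with $x'\in\mathbb R^j$ and $\nabla^2_{x''}L(p)\prec0$.

Choose returns $g_1,\dots,g_j$ with $g_i(p)=0$ and $dg_i(p)=\pm dx'_i$, taking the signs so that $g_i(q)\ge0$. For small $\delta>0$, the return $f=L-\delta\sum_ig_i$ satisfies $f(q)>f(p)$.

By the inverse function theorem, $(g,x'',y)$ are coordinates near $p$. In these coordinates $f$ is strictly decreasing in each $g_i$ and each $y_l$ near $p$. On $\{g=0,\ y=0\}$ it equals $L$, which has zero gradient and a negative definite Hessian at $p$ along this submanifold. So $p$ is a strict local maximiser of $f$ on $\{g_1,\dots,g_j\ge0\}$. This set contains $q$, so a small ball around $p$ is a trap. Hence $\mathsf P_{j+1}$ fails, and so does $\mathsf P_m$.

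**A trap gives few escape directions.** Let $O$ be a trap for $f_m$ on $\{f_1,\dots,f_{m-1}\ge0\}$. By Lemma 1, for some $K>0$ it is a trap on $\Theta$ for

$$G=f_m-K\sum_{i<m}\psi(f_i).$$

Let $q$ maximise $G$ on $\Theta$, and let $p$ maximise $G+\eta\|\mu\|^2$ on $\overline O$. For small $\eta>0$, we have $p\in O$ and $G(q)>G(p)+6\eta$. Take $g$ from Lemma 4, and define the return

$$L=f_m+g-K\sum_{i<m}\psi'(f_i(p))\,f_i.$$

It has the same differential at $p$ as $G+g$, so $p$ is stationary for $L$. By convexity of $\psi$,

$$L(q)-L(p)\ge(G+g)(q)-(G+g)(p)>0.$$

Finally, at $p$,

$$\nabla_x^2L=\nabla_x^2(G+g)+K\sum_{i<m}\psi''(f_i)\,\nabla_xf_i\,\nabla_xf_i^\top.$$

This is a negative definite matrix plus a matrix of rank at most $m-1$. It therefore has at most $m-1$ nonnegative eigenvalues. ∎

## C Upper Bound Proof

Call an affine space $\mathcal A$ of real symmetric $k\times k$ matrices *$m$-gapped* if it contains a positive definite matrix, and each of its members has either no negative eigenvalue or at least $m$. This property is invariant under congruence.

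The next lemma is the main step. Its second part shows that a gapped space has a multiplicative structure.

**Lemma 5.** *Let $\mathcal A$ be $m$-gapped and of positive dimension, and let $W$ be its linear span. After a congruence, there is an orthogonal splitting $\mathbb R^k=U\oplus V$ with $\dim U\ge m$ and $0\oplus I\in\mathcal A$ for which the following holds. Write each $Z\in W$ as*

$$Z=\begin{pmatrix}C_Z&B_Z^\top\\ B_Z&D_Z\end{pmatrix},$$

*and define the linear spaces $\mathcal B=\{B_Z:Z\in W\}$ and $\mathcal D=\{D:0\oplus(I+D)\in\mathcal A\}$. Then:*

1. *$C_Z$ and $B_Z^\top B_Z$ are scalar matrices for every $Z\in W$;*
2. *$DB\in\mathcal B$ for all $D\in\mathcal D$ and $B\in\mathcal B$.*

*Proof.* Let $P\in\mathcal A$ be positive definite. The positive semidefinite cone contains no line, so $\mathcal A$ has singular positive semidefinite members. Among these, choose $X_0$ with the least nullity $u$ and, subject to that, with the greatest rank of the linear map

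$$W\ni Z\mapsto Z|_{\ker X_0}\in\operatorname{Hom}(\ker X_0,\mathbb R^k).$$

By simultaneous diagonalisation, we may assume that $X_0=0\oplus I$ and $P=I\oplus P'$. For small $s>0$, the matrix $(1+s)X_0-sP\in\mathcal A$ has exactly $u$ negative eigenvalues. So $u\ge m$.

Either $\mathcal A=W$, or $\mathcal A$ is an affine hyperplane of $W$ that misses the origin. In both cases, every member of $W$ near $X_0$ is a positive multiple of a member of $\mathcal A$. So the two extremal properties of $X_0$ also hold among the nearby singular positive semidefinite members of $W$.

Fix $Z\in W$ and write $B=B_Z$. For small $t>0$, let $\lambda(t)$ be the least eigenvalue of $P^{-1/2}(X_0+tZ)P^{-1/2}$. Then $\lambda(t)=O(t)$, and

$$X_t=X_0+tZ-\lambda(t)P\in W$$

is singular and positive semidefinite. Its nullity is therefore at least $u$. Its lower right block $M_t=I+O(t)$ is invertible, so its $u\times u$ Schur complement must vanish:

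$$tC_Z-\lambda(t)I=t^2B^\top M_t^{-1}B.\tag{1}$$

Dividing (1) by $t$ and letting $t\to0$ shows that $C_Z$ is a limit of scalar matrices, and hence is scalar. The left side of (1) is then scalar. Dividing by $t^2$ and letting $t\to0$ shows that $B^\top B$ is scalar. This proves part 1.

By (1), $X_t$ has nullity exactly $u$, and a basis of its kernel is given by the columns of

$$E_t=\begin{pmatrix}I\\-tM_t^{-1}B\end{pmatrix}.$$

Define $\rho_t:W\to\mathbb R^{k\times u}$ by $\rho_t(Z')=Z'E_t$. The choice of $X_0$ gives $\operatorname{rank}\rho_t\le\operatorname{rank}\rho_0$. For $D\in\mathcal D$, we have $0\oplus D\in W$ and

$$\lim_{t\to0}\ -\frac1t\,\rho_t(0\oplus D)=\begin{pmatrix}0\\DB\end{pmatrix}.\tag{2}$$

Choose $Z_1,\dots,Z_l\in W$ whose images form a basis of the range of $\rho_0$. If the limit (2) lay outside that range, then $\rho_t(Z_1),\dots,\rho_t(Z_l)$ and $\rho_t(0\oplus D)$ would be linearly independent for small $t>0$. This contradicts the rank inequality. So the limit equals $\rho_0(Z')$ for some $Z'\in W$, and $DB=B_{Z'}\in\mathcal B$. ∎

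We will use the classification of real matrix algebras that are closed under transposition.

**Lemma 6.** *Let $\mathfrak A$ be a unital algebra of operators on a finite-dimensional real inner product space, closed under transposition. Then the space can be identified isometrically with $\bigoplus_i\mathbb K_i^{d_i\times s_i}$, where $\mathbb K_i\in\{\mathbb R,\mathbb C,\mathbb H\}$, so that $\mathfrak A=\bigoplus_i\mathbb K_i^{d_i\times d_i}$ acts by left multiplication. Transposition corresponds to conjugate transposition.*

*Proof.* See [Maehara and Murota, 2010]. ∎

**Lemma 7.** *An $m$-gapped space $\mathcal A$ of $k\times k$ matrices has dimension at most $c_mk^2+\frac32k$.*

*Proof.* We use induction on $k$. The claim is trivial when $\dim\mathcal A=0$, which includes the case $k=0$. Otherwise, apply Lemma 5. On $\mathcal A$, the affine map $Z\mapsto(C_Z,B_Z)$ has fibre $0\oplus(I+\mathcal D)$ over zero. Since $C_Z$ is scalar,

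$$\dim\mathcal A\le1+\dim\mathcal B+\dim\mathcal D.\tag{3}$$

Let $V_1\subseteq V$ be the sum of the ranges of the members of $\mathcal B$, and let $V_2$ be its orthogonal complement in $V$. Their dimensions satisfy $1+k_1+k_2\le k$.

By Lemma 5(1), every nonzero $B\in\mathcal B$ is injective, and so has rank at least $m$. Evaluation at a fixed nonzero vector of $U$ is therefore an injective linear map from $\mathcal B$ to $V_1$. Thus

$$\dim\mathcal B\le k_1.\tag{4}$$

By Lemma 5(2), each $D\in\mathcal D$ preserves $V_1$. Being symmetric, it also preserves $V_2$. Let $\mathfrak A$ be the unital algebra generated by the restrictions $D|_{V_1}$. It is closed under transposition, and $\mathfrak A\mathcal B\subseteq\mathcal B$. If $a\in\mathfrak A$ is nonzero, then $aB\ne0$ for some $B\in\mathcal B$, by the definition of $V_1$. Since $aB\in\mathcal B$, it follows that *every nonzero element of $\mathfrak A$ has rank at least $m$*.

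Apply Lemma 6 to $\mathfrak A$. Put $\kappa_i=\dim_{\mathbb R}\mathbb K_i$ and $n_i=\kappa_id_is_i$, so that $\sum_in_i=k_1$. A diagonal matrix unit in the $i$th summand has real rank $\kappa_is_i$. Hence $s_i\ge\lceil m/\kappa_i\rceil$. The Hermitian matrices in that summand have dimension

$$d_i+\frac{\kappa_id_i(d_i-1)}2\le\frac{n_i^2}{2\kappa_is_i^2}+\frac{d_i}2\le c_mn_i^2+\frac{n_i}2.$$

The restrictions $D|_{V_1}$ are symmetric elements of $\mathfrak A$, so they form a space of dimension at most $c_mk_1^2+k_1/2$.

It remains to bound $\mathcal D_2=\{D\in\mathcal D:D|_{V_1}=0\}$. For $D\in\mathcal D_2$, the matrix $I+D|_{V_2}$ has as many negative eigenvalues as $0\oplus(I+D)\in\mathcal A$. These matrices thus form an $m$-gapped space on $V_2$. By induction, $\dim\mathcal D_2\le c_mk_2^2+\frac32k_2$. With (3) and (4), this gives

$$\dim\mathcal A\le1+c_m(k_1^2+k_2^2)+\tfrac32(k_1+k_2)\le c_mk^2+\tfrac32k.\qquad∎$$

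*Proof of Theorem 4.* Let $p$ maximise $\|\mu\|^2$, and take coordinates $(x,y)$ at $p$, with $x\in\mathbb R^k$ and $k\le n$. Lemma 4 with $G=0$ gives a return $h$ for which $p$ is stationary and $\nabla_x^2h(p)\prec0$. By regularity, the space

$$\mathcal G=\{g\in\mathcal J:g(p)=0,\ dg(p)=0\}$$

has dimension $N-n$. For each $g\in\mathcal G$, the point $p$ is stationary for $h+g$. Put $X(g)=-\nabla_x^2(h+g)(p)$.

The affine map $X$ is injective. Indeed, suppose that $\nabla_x^2g(p)=0$. For every real $t$, the return $h+tg$ then has no escape direction at $p$. By Theorem 3, $h(\theta)+tg(\theta)\le h(p)$ for all $\theta$ and $t$, which forces $g=0$.

Next, $X(\mathcal G)$ is $m$-gapped. It contains $X(0)\succ0$. Suppose that $X(g)$ has $j\ge1$ negative eigenvalues. For small $s>0$, the matrix

$$X((1-s)g)=(1-s)X(g)+sX(0)$$

is nonsingular and has $j$ negative eigenvalues. So $p$ is a suboptimal stationary point of $h+(1-s)g$ with exactly $j$ escape directions. Theorem 3 gives $j\ge m$.

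Lemma 7 now gives $N-n\le c_mn^2+\frac32n$. ∎

## D Construction Proof

*Proof of Theorem 5.* We construct a manifold $M$ without boundary, a cube $Q$ of dimension $n-\dim M$, a compact set $\Theta\subseteq M\times Q$, and an immersion $\Phi$ of $M\times Q$ whose image of $\Theta$ has affine dimension $N$. An injective affine map places $\Phi(\Theta)$ in the relative interior of $\Omega$. This defines a regular class whose returns are the affine functions of $\Phi$.

In both cases, every return will have the form $q(z)+\ell(w)$ on $M\times Q$, with $\ell$ affine. We will check the following property for a suitable integer $b$.

> $(\ast)$ At any critical point of $q$ that does not maximise $q$ on $M$, the Hessian has at least $b$ positive eigenvalues.

**Case 1.** Let $M=\mathbb H^{d\times r}$, and put

$$\Theta=\{z:\|z\|\le1\}\times Q,\qquad\Phi(z,w)=(z,\ zz^*,\ w).$$

The functions $q$ are the sums of an affine function and a form $\operatorname{Re}\operatorname{tr}(z^*Hz)$ with $H$ Hermitian. Distinct matrices $H$ give distinct forms, so the span is $n+d+2d(d-1)$.

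If $H$ is negative semidefinite, then $q$ is concave and its critical points are maximisers. Otherwise, $v^*Hv>0$ for some $v\in\mathbb H^d$. The Hessian is then positive definite on $\{v\xi:\xi\in\mathbb H^{1\times r}\}$. So $(\ast)$ holds with $b=4r\ge m+1$.

**Case 2.** Let $\mathbb K\in\{\mathbb R,\mathbb C,\mathbb H\}$ have real dimension $m$. Let

$$M=\{vv^*:v\in\mathbb K^{d+1},\ \|v\|=1\}$$

be the projective space of real dimension $md$. Put $\Theta=M\times Q$, and let $\Phi$ be the inclusion. The affine hull of $M$ consists of the Hermitian matrices of trace one. So the span is $d+md(d+1)/2+(n-md)=N$.

Here $q=v^*Hv$ with $H$ Hermitian, and a critical point satisfies $Hv=\sigma v$ with $\sigma=v^*Hv$. If it is not a maximiser, then some unit vector $u$ has $v^*u=0$ and $u^*Hu>\sigma$. At the normalisation of $v+u\xi$, where $\xi\in\mathbb K$, the value of $q$ is

$$\sigma+(u^*Hu-\sigma)\frac{|\xi|^2}{1+|\xi|^2}.$$

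So $(\ast)$ holds with $b=m$.

**Local optima are global.** We use the penalty approach to multiplier rules [Bertsekas, 1999]. Put $f_m=J_m$ and $f_i=J_i-\max_{\Theta_{i-1}}J_i+\epsilon_i$ for $1\le i<m$. In case 1, also put $f_0=1-\|z\|^2$, which is a return. Let $\mathcal I$ be $\{0,\dots,m-1\}$ in case 1 and $\{1,\dots,m-1\}$ in case 2. Then $|\mathcal I|<b$, and

$$\Theta_{m-1}=\{\theta\in M\times Q:f_i(\theta)\ge0\text{ for all }i\in\mathcal I\}.$$

Let $\bar\theta=(\bar z,\bar w)$ be a local lexicographic optimum. Choose a compact coordinate neighbourhood of $\bar\theta$ in $M\times Q$ in which no feasible point has a larger value of $f_m$. On this neighbourhood, let $\theta_K$ maximise

$$f_m(\theta)-K\sum_{i\in\mathcal I}\psi(f_i(\theta))-\|\theta-\bar\theta\|^4.$$

The maximum is at least $f_m(\bar\theta)$. So any limit point $\theta$ of the $\theta_K$, as $K\to\infty$, is feasible and satisfies $f_m(\theta)-\|\theta-\bar\theta\|^4\ge f_m(\bar\theta)$. Hence $\theta_K\to\bar\theta$.

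Give $f_m$ weight $1$, and give $f_i$ weight $-K\psi'(f_i(\theta_K))\ge0$ for $i\in\mathcal I$. Normalise these weights to sum to one, and let $L_K$ be the resulting combination. Along a subsequence, the weights converge to some $\lambda\ne0$, and $L_K$ converges to

$$L=\lambda_mf_m+\sum_{i\in\mathcal I}\lambda_if_i=q+\ell.$$

If $i\in\mathcal I$ and $f_i(\bar\theta)>0$, then $\lambda_i=0$. So $L(\bar\theta)=\lambda_mf_m(\bar\theta)$.

The first two derivatives of the quartic term at $\theta_K$ tend to zero. In the limit, the first-order conditions at $\theta_K$ therefore show that $\bar z$ is critical for $q$ and that $\bar w$ maximises $\ell$ on $Q$. The second-order condition gives

$$\nabla_z^2L_K(\theta_K)\preceq R_K+o(1)I,$$

where $R_K$ is a nonnegative combination of the matrices $\nabla_zf_i\,\nabla_zf_i^\top$ with $i\in\mathcal I$. Since $R_K$ has rank at most $|\mathcal I|$, the limit $\nabla^2q(\bar z)$ has at most $|\mathcal I|<b$ positive eigenvalues. By $(\ast)$, $\bar\theta$ maximises $L$ on $M\times Q$.

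Suppose that $\lambda_m=0$. Then $L\le0$ everywhere. Let $j$ be the largest index with $\lambda_j>0$. If $j=0$, then $L>0$ at $z=0$. If $j\ge1$, a maximiser of $J_j$ on $\Theta_{j-1}$ has $f_j=\epsilon_j>0$ and $f_i\ge0$ for $i<j$, so $L>0$ there. Both are contradictions, and therefore $\lambda_m>0$. For every $\theta\in\Theta_{m-1}$, we now have

$$\lambda_mf_m(\theta)\le L(\theta)\le L(\bar\theta)=\lambda_mf_m(\bar\theta).$$

So $\bar\theta$ is a global lexicographic optimum. ∎

*Proof of Corollary 1.* The upper bounds follow from Theorem 4 and $c_m\le2/m^2$.

In Theorem 5(1) we have $4r\le5m$. If $d\ge1$, then $2d^2-d\ge d^2\ge n^2/(100m^2)$. If $d=0$, then $n^2/m^2<25$ and the span is $n$. This proves the estimate in part 1, and inverting it gives the number of parameters.

The same construction has span $n^2/(8r^2)+O(n)$. Its leading coefficient is $c_m$ when $m\ge3$ is not divisible by four, and $c_{m+1}$ when $m$ is divisible by four. For $m\in\{1,2,4\}$, Theorem 5(2) gives span $n^2/(2m)+O(n)=c_mn^2+O(n)$. This proves parts 2 and 3. ∎
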